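\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\bias}{Bias}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large\textbf{The exact number of matching scores for hot-deck imputation in
regression with covariates missing separately or simultaneously}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study hot-deck imputation of covariates whose missingness depends only on fully
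observed discrete variables, when complete cases have positive probability. For an
arbitrary continuously differentiable estimating function, we find the least $k$
such that, for every covariate distribution with a density and the required moments,
matching donors on some $k$ linear scores leaves the population estimating equations
exactly unbiased. It is the largest interaction rank of a single linear combination
of the equations. For logistic regression, two scores suffice however many covariates
there are. Outside degenerate cases one score does not, even if it is a nonlinear
Lipschitz function. We then give a polynomial-time multiple imputation (MI) method
that matches on two scores and needs no imputation model, density, or smoothness.
For sub-Gaussian, well-conditioned covariates, a bounded coefficient vector, and
boundedly many imputation classes and patterns, it estimates $p$ logistic coefficients
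at the rate $\sqrt{p/n}$ up to logarithms. For fixed $p$ and positive definite
missing information, adjusting a vanishing fraction of the donors makes it
asymptotically equivalent to any given root-$n$ consistent estimator. An example shows
that a recent consistency theorem for MI without such matching is false.
\end{abstract}

\section{Introduction}
Incomplete covariates are common in surveys and medical studies, and hot-deck
imputation is among the most widely used remedies. An incomplete record, the
recipient, borrows its missing values from a similar record, the donor. The borrowed
values are real, and no distribution has to be specified for them; see
\citet{rubin1987} and \citet{andridge2010}. The difficulty is to decide what
``similar'' should mean. A covariate left out of the match loses its residual
association with the imputed values, which biases regression coefficients
\citep{bollinger2006}. If every covariate is included, close donors soon cease to exist.

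For logistic regression with two discrete blocks of covariates missing at random (MAR)
separately or simultaneously, \citet{lee2023} proposed one multiple imputation (MI)
method at each extreme. Both work within classes defined by the outcome and the fully
observed variables. Their MI1 method also matches on the whole observed block, while
their MI2 method ignores that block. \citet{tran2023} stated that both estimators are
consistent and asymptotically normal, and suggested an extension to continuous
covariates. However, MI1 needs a donor in every occupied cell of the observed block, and
Section~\ref{sec:mi2} shows that MI2 is inconsistent in general.

Several other approaches are available. \citet{wangchen2009} chose donors by kernel
smoothing over all observed covariates. Like nearest-neighbor matching
\citep{abadie2006}, this has a bias that worsens with the dimension. Predictive mean
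matching \citep{little1988} uses one fitted score, and \citet{yangkim2017} developed
its theory for a population mean. Also for a mean, \citet{long2012} matched on two
scores and obtained consistency when one of two working models is correct.
\citet{chenhaziza2019} allowed several working models. Other methods impose moment
constraints directly on the choice of donors or matches \citep{chauvet2011,wangzub2019}.
Weighted estimating equations \citep{robins1994,wang1997,choudhury2026} need no
covariate model, but they do not produce completed records.

General guarantees for a few scores have relied on structure in the distribution. This
may be a conditional independence, as for the propensity score \citep{rosenbaum1983},
or ellipsoidal symmetry \citep{rubinthomas1992,rubinstuart2006}. In dimension
reduction, \citet{lidong2009} removed the symmetry by solving a bilinear equation
related to the one studied below. Its solvability in a low dimension comes there
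from a sufficient reduction of that dimension.

Our aim is to find how little matching is enough when there is no such structure. We
keep the missingness mechanism of \citet{tran2023} and obtain three results.
\begin{enumerate}
\item For any continuously differentiable estimating function, an explicit rank
$\kappa$ is the exact number of linear scores needed to remove the population bias
for all covariate laws with a density and suitable moments (Theorem~\ref{t1}). The
scores depend on the law, but their number does not. A system of equations needs no
more scores than its hardest single linear combination.
\item For logistic regression, the observed part of the linear predictor and one other
linear score suffice for these laws. Outside degenerate cases, there is a correctly
specified model for which no single Lipschitz score does (Theorem~\ref{t2}).
\item Suitable scores can be found from the data in polynomial time. Under the design
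condition (C3) below, the resulting logistic estimator has the complete-data rate up to
logarithms, even when the number of covariates is nearly proportional to $n$
(Theorem~\ref{t3}). For fixed dimension and positive definite missing information, a
small adjustment gives it the limit law of any root-$n$ consistent preliminary
estimator (Theorem~\ref{t4}).
\end{enumerate}
We know of no earlier formula for this number, nor of a hot deck on boundedly many
linear scores shown to be consistent for logistic regression without a covariate model.

Section~\ref{sec:model} describes the model, reviews the existing estimators, and
defines the new ones. Section~\ref{sec:asy} states the main results.
Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The proofs
are in the Appendix.

\section{Model and Methods}\label{sec:model}
\subsection{Logistic Regression Model with Missing Covariates}
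Let $Y$ be a binary outcome and $X\in\R^d$ a covariate vector subject to missingness.
Let $V=(Z,W)$ consist of covariates $Z$ and surrogates $W$ that are always observed and
take finitely many values. Put $\mX=(1,X^\tT,Z^\tT)^\tT\in\R^p$ and
$H(t)=(1+e^{-t})^{-1}$. The model is
\begin{equation}\label{model}
P(Y=1\mid X,V)=H(\beta^\tT\mX).
\end{equation}
We call $C=(Y,V)$ the \emph{class} of a record and write $P_c$ for the law of $X$ given
$C=c$. The logistic estimating function is $S(C,X;b)=\mX\{Y-H(b^\tT\mX)\}$. The word
\emph{score} will always mean a matching score.

The \emph{pattern} $R\subseteq\{1,\dots,d\}$ is the set of observed coordinates of $X$.
It is either the full set or a member of a family $\mathcal R$ of incomplete patterns.
We assume the MAR mechanism
\begin{equation}\label{mar}
P(R=r\mid X,C)=\pi_r(C),
\end{equation}
with unknown $\pi_r$, and write $\pi_*(C)$ for the probability of a complete case. Two
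blocks missing separately or simultaneously give three incomplete patterns. A
continuous covariate that is always observed is a coordinate belonging to every pattern.
The data are $n$ independent copies of $(C,R,X_R)$.

The observed and missing parts of $x$ are $x_r$ and $x_{-r}$. For $b\in\R^p$, the
entries that multiply them in $b^\tT\mX$ are $b_{[r]}$ and $b_{[-r]}$. The Euclidean
norm is $|\cdot|$. The compact set of orthogonal projections of rank $k$, on a
Euclidean space clear from the context, is $\mP_k$.

\subsection{Review of Weighting and Hot-Deck Methods}
Let $n_c$ be the size of class $c$, and let $\bar S_c(b)$ be the mean of $S(c,X_j;b)$
over its complete cases. The semiparametric inverse probability weighting (SIPW)
estimator $\wh\beta_W$ \citep{wang1997} is the root of
\[
U_W(b)=\sum_c\frac{n_c}{n}\,\bar S_c(b).
\]

A hot deck is specified by scores $T=(T_{c,r})$, where $T_{c,r}$ is a Borel function
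of $x_r$ with values in a Euclidean space. At the population level, a recipient $X$
with class $c$ and pattern $r$ receives a donor $X'$ such that $X$ and $X'$ are
independent draws from $P_c$ given their common value of $T_{c,r}$. The completed
record is $\wt X=(X_r,X'_{-r})$, and $\wt X=X$ for a complete case. The population
version of MI1 has $T_{c,r}(x_r)=x_r$, and that of MI2 has $T_{c,r}$ constant.
Matching on $k$ linear scores means that each $T_{c,r}$ is linear of rank at most $k$.

For an estimating function $\psi(c,x)\in\R^p$, evaluated at the true parameter, put
\[
v_{c,r}(T_{c,r})=\E\{\psi(c,(X_r,X'_{-r}))-\psi(c,X)\mid C=c,R=r\}.
\]
The bias that imputation adds to the estimating equations is
\begin{equation}\label{bias}
\bias(T)=\E\psi(C,\wt X)-\E\psi(C,X)=\sum_c\sum_{r\in\mathcal R}P(C=c)\,\pi_r(c)\,v_{c,r}(T_{c,r}).
\end{equation}

\subsection{Proposed MI Estimation Methods}
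We define two methods, MI3 and MI4. Both start from a preliminary estimate $b$. Within
a class $c$ and pattern $r$, let $I$ be the set of recipients and $D$ the set of
complete cases of the class. Put $X^{ij}=(X_{i,r},X_{j,-r})$. A \emph{coupling} of $I$
and $D$ is a probability distribution $\Gamma$ on $I\times D$ with uniform margins.
Ties in the minimizations below are broken by any measurable rule.

\begin{description}
\item[Step 1.] \textbf{\textit{Imputation:}} Do the following for every $c$ and $r$,
and repeat it $M\ge1$ times.
\begin{itemize}
\item MI3 (running scores). Set $A_0=0\in\R^p$ and $I_1=I$. For $t=1,\dots,|I|$, let
$\lambda_t=A_{t-1}/|A_{t-1}|$, with $0/0=0$, and define the two scores
\[
T_t(x)=\big(b_{[r]}^\tT x_r,\ \lambda_{t,[r]}^\tT x_r\big).
\]
Find a coupling $\Gamma_t$ of $I_t$ and $D$ that minimizes
$\sum_{i,j}\Gamma_{ij}|T_t(X_i)-T_t(X_j)|$. Draw $(i,j)$ from $\Gamma_t$, set
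$\wt X_i=X^{ij}$, and update
\[
I_{t+1}=I_t\setminus\{i\},\qquad A_t=A_{t-1}+S(c,X^{ij};b)-\bar S_c(b).
\]
\item MI4 (fixed scores). For an orthogonal projection $\Pi$, let $\Gamma^\Pi$ be the
unique coupling of $I$ and $D$ that minimizes
$\sum\Gamma_{ij}|\Pi(X_{i,r}-X_{j,r})|+n^{-1}\sum\Gamma_{ij}^2$, and put
\[
\wh v(\Pi)=\sum_{i,j}\Gamma^\Pi_{ij}S(c,X^{ij};b)-\bar S_c(b).
\]
Minimize $|\wh v(\Pi)|$ over projections of rank $\min(2,|r|)$ whose range contains
$b_{[r]}$. Each recipient $i$ then independently takes donor $j$ with probability
$|I|\,\Gamma^\Pi_{ij}$.
\end{itemize}
\item[Step 2.] \textbf{\textit{Analysis:}} As in \citet{fay1996} and \citet{lee2023},
average the estimating functions of the completed data sets. The estimator
$\wh\beta_{Mk}$, $k=3,4$, is the root of
\[
U_{Mk}(b')=\frac1{nM}\sum_{\nu=1}^M\sum_{i=1}^nS(C_i,\wt X_{i\nu};b').
\]
\end{description}

Thus MI3 matches on the linear predictor and on the direction of the error accumulated
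so far. This choice of direction is the approachability rule of \citet{blackwell1956}.
Each imputation solves at most $n$ transportation problems, so it takes polynomial time.
The donors of MI3 are a simple random sample, with replacement, from $D$, and only their
allocation to recipients depends on the scores. MI4 uses one pair of scores for all
recipients in $I$, but its minimization is not convex.

For inference we also define an adjusted method, MI3a. Reserve the last
$m=\lceil n^{2/3}\rceil$ records, and apply Step~1 of MI3 to the others. For each
reserved incomplete record $i$, introduce weights $q_{ij}\ge0$, $\sum_jq_{ij}=1$, on the
unreserved complete cases of its class. Require the sum of the estimating functions at
$b$ over all $n$ records to be zero, with record $i$ contributing
$\sum_jq_{ij}S(C_i,X^{ij};b)$. Take a basic feasible solution of this linear system and
give each $i$ a donor with $q_{ij}>0$. If the system is infeasible, use any donors.
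This is a form of balanced imputation \citep{chauvet2011}, applied to $o(n)$ records.
Step~2 then gives $\wh\beta_{M3a}$.

\section{Asymptotic Results}\label{sec:asy}
Let each $\psi(c,\cdot):\R^d\to\R^p$ be continuously differentiable, and let $\nabla_r$
be the gradient in $x_r$. For $\lambda\in\R^p$ define
\begin{align}
\mathcal L_{c,r}(\lambda)&=\spn\big\{\nabla_r\lambda^\tT\psi(c,x)-\nabla_r\lambda^\tT\psi(c,x'):\ x_r=x'_r\big\},\nonumber\\
\kappa(\psi)&=\max_{c}\,\max_{r\in\mathcal R}\,\max_{\lambda\in\R^p}\ \dim\mathcal L_{c,r}(\lambda).\label{kappa}
\end{align}
The space $\mathcal L_{c,r}(\lambda)$ consists of the observed directions that interact
with the missing variables in the single equation $\lambda^\tT\psi$. We call
$\kappa(\psi)$ the \emph{interaction rank}. The maximum over $\lambda$ is outside the
span. For logistic regression each of these spaces lies in
$\spn(\beta_{[r]},\lambda_{[r]})$, although together they typically fill $\R^{|r|}$.

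We use the following conditions.
\begin{description}
\item[(C1)] Equation~\eqref{mar} holds. There are finitely many classes, each of positive
probability, and all $\pi_*(c)$ and $\pi_r(c)$, $r\in\mathcal R$, are positive.
\item[(C2)] For every $c$ and $r\in\mathcal R$, the vector $X_r$, if nonempty, has a
Lebesgue density under $P_c$. Also $|\psi(c,x)|\le a_1(x_r)+a_2(x_{-r})$ for some
$P_c$-integrable functions $a_1,a_2$.
\item[(C3)] There is a constant $K\ge1$, independent of $n$, such that there are at most
$K$ classes and $K$ patterns, $P(C=c)\pi_*(c)\ge1/K$ for all $c$, and $|\beta|\le K$.
For all unit vectors $a$,
\[
\E\exp\{(a^\tT\mX)^2/K^2\}\le2,\qquad \E(a^\tT\mX)^2\ge1/K.
\]
\item[(C4)] The missing information $\E\var\{S(C,X;\beta)\mid C,R,X_R\}$ is positive
definite.
\end{description}
For $\psi=S(\cdot,\cdot\,;\beta)$, the bound in (C2) holds whenever $\E|X|<\infty$.

The first lemma turns scores that work for one equation at a time into scores that work
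for all equations at once. The second provides distributions under which every hot deck
errs in the same direction.

\begin{lemma}\label{l1}
Let $L(\lambda)$, $\lambda\in\R^p$, be a real matrix with $k\ge1$ rows, each of which is
either constant or linear in $\lambda$. Suppose that the set $\Omega$ on which it has rank
$k$ is nonempty, and let $\Pi_\lambda$ be the projection onto its row space. Let
$v:\mP_k\to\R^p$ be continuous, and let $\delta\ge0$ satisfy
\[
|\lambda^\tT v(\Pi_\lambda)|\le\delta|\lambda|\quad\text{for all }\lambda\in\Omega.
\]
Then $|v(\Pi)|\le\delta$ for some $\Pi$ in the closure of $\{\Pi_\lambda:\lambda\in\Omega\}$.
\end{lemma}

Lemma~\ref{l1} is of Borsuk--Ulam type, like the result on Grassmannians behind the
center transversal theorem \citep{zivaljevic1990}. Here, however, $\Pi_\lambda$ may be
discontinuous where the rank drops. We handle this by counting complex solutions modulo
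two, a device that goes back to \citet{behrend1940}.

\begin{lemma}\label{l2}
Let $f=\lambda^\tT\psi(c,\cdot)$. Suppose that $P_c$ has a density on a cube $[a,a']^d$
proportional to $\exp(f+\ell)$, with $\ell$ affine. Then $\lambda^\tT v_{c,r}(T)\le0$ for
every pattern $r$ and every Borel score $T$. If equality holds, then for all
$w,w'\in[a,a']^{d-|r|}$ the difference $f(X_r,w)-f(X_r,w')$ is almost surely a function
of $T(X_r)$.
\end{lemma}

\begin{theorem}\label{t1}
Assume (C1), and let $\psi$ be continuously differentiable in $x$. Model~\eqref{model}
is not assumed.
\begin{description}
\item[(i)] For all laws $(P_c)$ satisfying (C2), there are linear scores $T_{c,r}$ of rank
at most $\kappa(\psi)$ with $\bias(T)=0$.
\item[(ii)] If $\kappa(\psi)\ge1$, there are laws $(P_c)$ with continuous positive
densities on a cube, a vector $\lambda$, and $\eta>0$ such that
$\lambda^\tT\bias(T)\le-\eta$ for all linear scores of rank less than $\kappa(\psi)$.
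\end{description}
\end{theorem}

\begin{theorem}\label{t2}
Assume (C1).
\begin{description}
\item[(i)] Suppose that \eqref{model} holds, that (C2) holds for $S(\cdot,\cdot\,;\beta)$,
that $\E|X|<\infty$, and that $P(a^\tT\mX\ne0)>0$ for all $a\ne0$. Then there are vectors
$\gamma_{c,r}$ such that, after matching on
\[
T_{c,r}(x_r)=\big(\beta_{[r]}^\tT x_r,\ \gamma_{c,r}^\tT x_r\big),
\]
$\beta$ is the unique root of $b\mapsto\E S(C,\wt X;b)$. The joint law of the class and
the linear predictor $\beta^\tT\mX$ is also preserved.
\item[(ii)] Let $\beta$ and $r\in\mathcal R$ satisfy $|r|\ge2$, $\beta_{[r]}\ne0$, and
$\beta_{[-r]}\ne0$. There is a law satisfying \eqref{model}, with each $P_c$ having a
smooth positive density on $[0,1]^d$, such that $\E S(C,\wt X;\beta)\ne0$ whenever the
scores used for pattern $r$ are real-valued Lipschitz functions.
\end{description}
\end{theorem}

In both lower bounds the bias has a fixed sign in one direction. Averaging imputations
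that use different scores therefore does not remove it. We turn to the sample methods,
for which no density is needed. Put
\[
\rho_n=\log n\,\sqrt{\frac{p+\log n}{n}}.
\]

\begin{lemma}\label{l3}
Assume (C1), (C3), and $\rho_n\to0$. Let the preliminary estimate $b$ be any random vector,
chosen before imputation, with $P(|b|\le K+1)\to1$. Then
$|U_{Mk}(b)-U_W(b)|=O_p(\rho_n)$ for $k=3,4$ and any $M=M_n\ge1$.
\end{lemma}

\begin{theorem}\label{t3}
Assume \eqref{model}, (C1), and (C3). The law and the dimension $p$ may vary with $n$,
provided that $\rho_n\to0$. Take $b=\wh\beta_W$ and any $M=M_n\ge1$. Then, for $k=3,4$,
the estimator $\wh\beta_{Mk}$ exists and is unique with probability tending to one, and
\[
|\wh\beta_{Mk}-\beta|=O_p(\rho_n).
\]
\end{theorem}

\begin{theorem}\label{t4}
Let the law and $M$ be fixed, and assume \eqref{model}, (C1), (C3), and (C4). Take
$b=\check\beta$, where $\check\beta$ is any estimator with
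$\check\beta-\beta=O_p(n^{-1/2})$. Then
\[
\wh\beta_{M3a}-\check\beta=O_p\big(n^{-1}\sqrt{\log n}\big).
\]
\end{theorem}

Theorem~\ref{t3} gives consistency whenever $p=o(n/\log^2n)$, for discrete, continuous,
or mixed covariates. By Theorem~\ref{t4}, if $\sqrt n(\check\beta-\beta)$ is
asymptotically $N(0,\Delta)$, then so is $\sqrt n(\wh\beta_{M3a}-\beta)$, and a consistent
estimator of $\Delta$ serves for both. One may take $\check\beta$ to be the SIPW estimator
or an augmented estimator of \citet{robins1994}. If $\check\beta$ is efficient, so is
$\wh\beta_{M3a}$.

\section{Examples}\label{sec:ex}
\subsection{Inconsistency of MI2}\label{sec:mi2}
Let $X_1,X_2\in\{0,1\}$ have a finite odds ratio greater than one, and let $Z$ be an
independent Bernoulli variable. Obtain $W_k$ by flipping $X_k$ independently with
probability $1/4$. Let $P(Y=1\mid X,V)=H(X_2)$, and give all four patterns positive
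probabilities. This is within the setting of \citet{tran2023}.

Because $P(C=c\mid X)$ is a function of $X_1$ times a function of $X_2$, conditioning on
$C$ does not change the odds ratio. Hence $\cov(X_1,X_2\mid C)>0$. The component of $S$
belonging to $X_1$ is
\[
X_1(Y-\tfrac12)-\{H(1)-\tfrac12\}X_1X_2 .
\]
Let $\pi_s(C)$ be the probability that exactly one of the two covariates is missing. MI2
makes them independent within the class in those records. So this component of its
averaged estimating function, at the true $\beta$, converges to
\[
\{H(1)-\tfrac12\}\,\E\{\pi_s(C)\cov(X_1,X_2\mid C)\}>0 .
\]
That function is uniformly Lipschitz in the parameter, so its root cannot converge to
$\beta$. This contradicts Theorem~2 of \citet{tran2023}. The gap is in the proof of their
Lemma~1(ii), where the estimating function of a completed record is replaced by that of
its donor, although their observed blocks differ. Their result for MI1 is not affected.

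\subsection{Other estimating equations}
Suppose that a twice continuously differentiable log-likelihood for a categorical outcome
depends on $x$ through $J$ linear predictors $\beta_1^\tT\mX,\dots,\beta_J^\tT\mX$. Its
derivative in a direction $\lambda$ depends on $x$ only through these and the $J$ forms
$\lambda_j^\tT\mX$. Hence $\kappa\le2J$. Under (C1) and (C2), two scores therefore suffice
for probit and proportional odds models. Likewise, $2J$ scores suffice for a multinomial
logit model with $J+1$ levels, or for $J$ logistic submodels fitted to one completed file.

For one pattern and bilinear moments $\psi_l=x_{-r}^\tT B_lx_r$, formula \eqref{kappa}
shows that $\kappa$ is the largest rank of a matrix in $\spn(B_1,\dots,B_p)$. If both
blocks have $s$ coordinates, the single moment $x_{-r}^\tT x_r$ needs all $s$ scores,
whereas the whole logistic system needs at most two. In particular, no bounded number of
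linear scores serves all analyses.

\section{Conclusion}\label{sec:con}
Under mechanism \eqref{mar}, the number of linear scores on which a hot deck must match,
in the worst case over covariate densities, is the interaction rank of the intended
analysis. For logistic regression it is two outside degenerate cases. Under (C3), matching
on two data-driven scores loses at most a logarithmic factor in the rate.

The results have limits. The scores are tailored to a specified analysis. The sample
methods transfer the accuracy of a preliminary estimator to a completed file, and we do
not claim that they improve on it or that Rubin's variance formula is valid for them.
We have not derived a limit law for the unadjusted estimators, and we report no
simulations. Missingness that depends on continuous covariates is left open.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{l1}}
We use the following fact \citep[Proposition~7.16]{harris1992}. Let $F$ be a rational map
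from $\mathbb C^p$ to $\mathbb C^p$, defined on a nonempty Zariski open set, whose image
lies in no proper algebraic subset. Then there are an integer $N$ and a nonzero polynomial
$Q$ such that $F(\lambda)=z$ has exactly $N$ solutions in that set whenever $Q(z)\ne0$.
Recall also that a nonzero polynomial cannot vanish on a nonempty open subset of $\R^p$.

We have $\Omega=\{\det LL^\tT\ne0\}$ and $\Pi_\lambda=L^\tT(LL^\tT)^{-1}L$. Thus
$\Pi_\lambda$ is rational in $\lambda$, and $\Pi_{t\lambda}=\Pi_\lambda$ for $t>0$. Fix
$\varepsilon>0$. By the Weierstrass theorem, there is a real polynomial map $g$ with
$|g-v|\le\varepsilon$ on $\mP_k$. Put
\[
h(\lambda)=g(\Pi_\lambda),\qquad F(\lambda)=\lambda+h(\lambda).
\]
The same formulas define $F$ on
$\Omega_{\mathbb C}=\{\lambda\in\mathbb C^p:\det LL^\tT\ne0\}$. On the real set $\Omega$
we have $|h|\le G:=\max_{\mP_k}|g|$.

Fix $\lambda_0\in\Omega$. By homogeneity, $Dh(t\lambda)=t^{-1}Dh(\lambda)$. So for large
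$t$ the closed real ball $\mathcal B$ with center $t\lambda_0$ and radius $G+1$ lies in
$\Omega$, and $\|Dh\|\le1/2$ on it. Let $z$ be real with $|z-t\lambda_0|<1$. Every solution
of $F(\lambda)=z$ in $\Omega$ lies in $\mathcal B$. The map $\lambda\mapsto z-h(\lambda)$
is a contraction of $\mathcal B$ into itself, so there is exactly one real solution.

In particular, the image of $F$ contains a real open set, and the quoted fact applies. For
real $z$, the nonreal solutions in $\Omega_{\mathbb C}$ occur in conjugate pairs. Taking
$z$ as above with $Q(z)\ne0$ shows that $N$ is odd. Therefore every real $z$ with
$Q(z)\ne0$ has a real solution. Choosing such a $z$ with $|z|\le\varepsilon$ gives
$\lambda_\varepsilon\in\Omega$ with
\[
|\lambda_\varepsilon+v(\Pi_{\lambda_\varepsilon})|\le2\varepsilon .
\]
Let $\varepsilon\to0$ along a sequence for which $\Pi_{\lambda_\varepsilon}$ converges to
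some $\Pi$. Then $\lambda_\varepsilon\to-v(\Pi)$, and the hypothesis gives
$|v(\Pi)|^2\le\delta|v(\Pi)|$. This proves Lemma~\ref{l1}.

\subsection*{Proof of Lemma~\ref{l2}}
Let $q(w\mid u)$ be the conditional density of $X_{-r}$ given $X_r=u$. It is continuous and
bounded away from zero and infinity. Using a regular conditional law, put
$q_T(w)=\E\{q(w\mid X_r)\mid T(X_r)\}$. This is the density of the donated value, and it is
continuous in $w$.

Since $\ell$ is affine, $f(u,w)=\log q(w\mid u)+f_1(u)+f_2(w)$ for continuous $f_1,f_2$.
Imputation preserves the law of each block, so $f_1$ and $f_2$ contribute no bias. Hence
\[
\lambda^\tT v_{c,r}(T)=\E\int\{q_T(w)-q(w\mid X_r)\}\log q(w\mid X_r)\,dw .
\]
The same expression with $\log q_T(w)$ in place of $\log q(w\mid X_r)$ is zero, by
conditioning on $T(X_r)$. Subtraction gives
\[
\lambda^\tT v_{c,r}(T)=-\E\int\{q(w\mid X_r)-q_T(w)\}\log\frac{q(w\mid X_r)}{q_T(w)}\,dw\le0 .
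\]
Equality forces $q(\cdot\mid X_r)=q_T(\cdot)$ almost surely. In that case
$f(X_r,w)-f(X_r,w')=\log\{q_T(w)/q_T(w')\}+f_2(w)-f_2(w')$, which is a function of
$T(X_r)$. This proves Lemma~\ref{l2}.

\subsection*{Proof of Theorem~\ref{t1}}
Matching on a linear map is the same as matching on the projection $\Pi$ onto its row
space. Fix $c$ and $r$, and write $v=v_{c,r}$. We first show that, under (C2), $v$ is
continuous on each $\mP_k$. Only $0<k<|r|$ needs proof.

Let $\varphi$ be the density of $X_r$. For an orthogonal matrix $O$ and $F\in L^1$, put
$[F]_O(t)=\int F(O(t,z))\,dz$, where $t\in\R^k$. The map $O\mapsto F\circ O$ is continuous
in $L^1$, and hence so is $O\mapsto[F]_O$. Let $g,h$ be continuous functions with values in
$[0,1]$, and put $\bar h(u)=\E\{h(X_{-r})\mid X_r=u\}$. If the first $k$ columns of $O$
span the range of $\Pi$, then
\[
\E\{g(X_r)h(X'_{-r})\}=\int\frac{[g\varphi]_O\,[\bar h\varphi]_O}{[\varphi]_O}\,dt .
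\]
The function $(s_1,s_2,s_3)\mapsto s_1s_2/s_3$, with $0/0=0$, is Lipschitz on the cone
$0\le s_1,s_2\le s_3$. So the integral is continuous in $O$, and by compactness of the
orthogonal group it is continuous in $\Pi$.

The laws of $(X_r,X'_{-r})$ have fixed margins and are therefore tight. Products $gh$
determine a law, so this law is weakly continuous in $\Pi$. The bound in (C2) and the fixed
margins make $\psi(c,(X_r,X'_{-r}))$ uniformly integrable. Hence $v$ is continuous.

\subsubsection*{Proof of Theorem~\ref{t1} (i)}
Let $f=\lambda^\tT\psi(c,\cdot)$, and suppose that the range of $\Pi$ contains
$\mathcal L_{c,r}(\lambda)$. For all $w,w'$, the gradient of $u\mapsto f(u,w')-f(u,w)$ lies
in that range, so this function depends only on $\Pi u$. The pair $(X,X')$ is exchangeable
and $\Pi X_r=\Pi X'_r$. Therefore
\begin{equation}\label{orth}
2\lambda^\tT v(\Pi)=\E\big[\{f(X_r,X'_{-r})-f(X_r,X_{-r})\}-\{f(X'_r,X'_{-r})-f(X'_r,X_{-r})\}\big]=0 .
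\end{equation}

Let $k=\max_\lambda\dim\mathcal L_{c,r}(\lambda)$. If $k=0$, then \eqref{orth} holds for
all $\lambda$ with $\Pi=0$, so $v(0)=0$. Otherwise, choose $\lambda_0$ attaining the
maximum, and $k$ pairs $(x,x')$ whose gradient differences form a basis of
$\mathcal L_{c,r}(\lambda_0)$. Let the rows of $L(\lambda)$ be the gradient differences of
$\lambda^\tT\psi$ at these same pairs. They are linear in $\lambda$ and lie in
$\mathcal L_{c,r}(\lambda)$. When they are independent they span that space, because $k$ is
maximal. By \eqref{orth}, Lemma~\ref{l1} applies with $\delta=0$ and gives $\Pi\in\mP_k$
with $v(\Pi)=0$. Doing this for every $c$ and $r$ makes \eqref{bias} vanish.

\subsubsection*{Proof of Theorem~\ref{t1} (ii)}
Choose $c_0,r_0,\lambda$ attaining $\kappa=\kappa(\psi)$. Take a cube whose interior
contains $\kappa$ pairs $(x,x')$ that give a basis of $\mathcal L_{c_0,r_0}(\lambda)$. For
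every $c$, let $P_c$ have density proportional to $\exp\{\lambda^\tT\psi(c,x)\}$ on this
cube. Then (C2) holds. By Lemma~\ref{l2}, every term of $\lambda^\tT\bias(T)$ is
nonpositive.

Suppose that $\lambda^\tT v_{c_0,r_0}(\Pi)=0$, and let $f=\lambda^\tT\psi(c_0,\cdot)$. By
Lemma~\ref{l2}, each function $f(u,w)-f(u,w')$ agrees almost everywhere with a function of
$\Pi u$. By continuity it is invariant under shifts in $\ker\Pi$ inside the open cube. Its
gradient there thus lies in the range of $\Pi$, which forces $\Pi$ to have rank at least
$\kappa$. So the continuous function $\lambda^\tT v_{c_0,r_0}$ is strictly negative on the
compact set $\bigcup_{k<\kappa}\mP_k$. Together with \eqref{bias}, this proves
Theorem~\ref{t1}.

\subsection*{Proof of Theorem~\ref{t2}}
\subsubsection*{Proof of Theorem~\ref{t2} (i)}
If $|r|\le1$, match on all of $x_r$. Otherwise, let $L(\lambda)$ have the rows
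$\beta_{[r]}^\tT$ and $\lambda_{[r]}^\tT$, omitting the first if it is zero. The function
$\lambda^\tT S=(\lambda^\tT\mX)\{y-H(\beta^\tT\mX)\}$ depends on $x_r$ only through
$L(\lambda)x_r$, so \eqref{orth} holds for $\Pi_\lambda$. Lemma~\ref{l1} gives a zero $\Pi$
of $v_{c,r}$ that is a limit of these projections. Its range contains $\beta_{[r]}$ and has
the form $\spn(\beta_{[r]},\gamma_{c,r})$. Thus $\E S(C,\wt X;\beta)=\E S(C,X;\beta)=0$.

For $b\ne\beta$,
\[
(b-\beta)^\tT\E S(C,\wt X;b)=-\E\big[(b-\beta)^\tT\wt\mX\,\{H(b^\tT\wt\mX)-H(\beta^\tT\wt\mX)\}\big]<0,
\]
since the integrand is nonnegative, and is positive on a set of complete cases of positive
probability. So the root is unique. Finally, a completed record has the class and the
linear predictor of its donor, and the donor has law $P_c$.

\subsubsection*{Proof of Theorem~\ref{t2} (ii)}
Choose $a\in\R^{|r|}$ linearly independent of $\beta_{[r]}$. Let $\lambda_{[r]}=a$, with the
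other entries of $\lambda$ zero. Give $(Y,X,V)$ the density proportional to
\[
\exp\{y\beta^\tT\mX-(\lambda^\tT\mX)H(\beta^\tT\mX)\},\qquad x\in[0,1]^d .
\]
Then \eqref{model} holds. The exponent equals $\lambda^\tT S+y(\beta-\lambda)^\tT\mX$, so
Lemma~\ref{l2} applies to every class and pattern. It suffices to rule out equality in that
lemma for the pattern $r$ and a real-valued Lipschitz score $T$.

Suppose that equality holds. Put $s=a^\tT u$ and $t=\beta_{[r]}^\tT u$, where $u=x_r$. As
$\beta_{[-r]}\ne0$, there are three values of $x_{-r}$ at which $\beta^\tT\mX-t$ takes
distinct values $\eta_0,\eta_1,\eta_2$. By Lemma~\ref{l2}, the functions
\[
D_j(u)=s\{H(\eta_j+t)-H(\eta_0+t)\},\qquad j=1,2,
\]
agree almost everywhere with functions of $T(u)$. For $s\ne0$,
\[
\frac{D_1}{D_2}=\frac{e^{\eta_1}-e^{\eta_0}}{e^{\eta_2}-e^{\eta_0}}\cdot\frac{1+e^{\eta_2+t}}{1+e^{\eta_1+t}}
\]
is strictly monotone in $t$. So $(D_1,D_2)$ determines $t$, and then $s$. Hence $T(u)$
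determines $(s,t)$ on a Borel set of full measure.

By Fubini's theorem, there is a nonempty planar section $O$ of the open cube, parallel to
$\spn(a,\beta_{[r]})$, such that $T$ is injective on a subset $E$ of full measure in $O$.
The coarea formula for Lipschitz functions \citep[Section~3.4]{evans1992} gives
\[
\int_E|\nabla(T|_O)|=\int_\R\mathcal H^1(E\cap T^{-1}\{z\})\,dz=0,
\]
where $\mathcal H^1$ is length. Thus $T$ is constant on the convex set $O$, which
contradicts injectivity on $E$. This proves Theorem~\ref{t2}.

\subsection*{Proof of Lemma~\ref{l3}}
We write $\lesssim$ for inequality up to a constant depending only on $K$. The standard
bounds used below for sub-Gaussian variables, nets, and empirical processes are in
\citet{vershynin2018}.

With probability tending to one, every class has at least $n/(2K)$ complete cases.
Condition on labels $(C_i,R_i)_{i\le n}$ with this property. By \eqref{mar}, the $X_i$ are
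then independent with laws $P_{C_i}$. By (C3), $a^\tT\mX$ is sub-Gaussian in each class,
uniformly over unit vectors $a$. Fix $c$ and $r$.

\medskip\noindent\textit{Matching distances.}
Let $\mW$ be the 1-Wasserstein distance in the plane. For a set $J$ of $l$ records in the
class, with empirical law $P_J$, put
\[
\omega(J)=\sup_{\|B\|\le1}\mW(BP_J,BP_c),
\]
where $B$ ranges over $2\times d$ matrices and $BP$ is the image of $P$ under $B$. We claim
that
\begin{equation}\label{omega}
\E\omega(J)\lesssim l^{-1/2}\big\{\log(2l)+\sqrt{p\log(2l)}\big\}.
\end{equation}
The argument follows \citet{nilesweed2022}. For a law in the plane with bounded third
moment, the expected $\mW$-distance to its empirical law is $O(l^{-1/2}\log(1+l))$
\citep[Theorem~1]{fournier2015}. This bounds the mean for a fixed $B$. The $i$th Doob
martingale difference of $\mW(BP_J,BP_c)$ is at most $(|BX_i|+\E|BX_i|)/l$ in absolute
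value. So the centered distance is sub-Gaussian with variance proxy $\lesssim1/l$. Take the
maximum over a $(1/l)$-net of the matrices $B$, which has at most $(3l)^{2d}$ points.
Passing from the net to all $B$ costs at most $l^{-1}\int|x|\,d(P_J+P_c)$, whose mean is
$\lesssim\sqrt p/l$. This proves \eqref{omega}.

Next let $s$ be a sufficiently large constant multiple of $\sqrt{\log n}$, and put
\[
\tau=\sup_{|\lambda|\le1}\frac1{|D|}\sum_{j\in D}(|\lambda^\tT\mX_j|-s)_+ .
\]
For fixed $\lambda$, each summand has mean $\lesssim1/n$. Symmetrization and contraction
therefore give $\E\tau\lesssim\sqrt{p/n}$.

\medskip\noindent\textit{The error in one direction.}
Let $|b|\le K+1$ and $|\lambda|\le1$, and put
$T(x)=(b_{[r]}^\tT x_r,\lambda_{[r]}^\tT x_r)$. This linear map has norm at most $K+2$. With
$(\Delta_1,\Delta_2)=T(X_i)-T(X_j)$,
\begin{align*}
|\lambda^\tT\{S(c,X^{ij};b)-S(c,X_j;b)\}|&\le|\Delta_2|+|\lambda^\tT\mX_j|\min(1,|\Delta_1|)\\
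&\le(1+s)|T(X_i)-T(X_j)|+(|\lambda^\tT\mX_j|-s)_+ .
\end{align*}
Every coupling $\Gamma$ is uniform on $D$, so
\begin{equation}\label{dir}
\Big|\lambda^\tT\Big\{\sum_{i,j}\Gamma_{ij}S(c,X^{ij};b)-\bar S_c(b)\Big\}\Big|
\le(1+s)\sum_{i,j}\Gamma_{ij}|T(X_i)-T(X_j)|+\tau .
\end{equation}
For a nonempty $J\subseteq I$ define
\[
e(J)=(1+s)(K+2)\{\omega(J)+\omega(D)+n^{-1}\}+\tau .
\]
This quantity does not involve $b$. By \eqref{omega},
\begin{equation}\label{eJ}
\E e(J)\lesssim\rho_n\sqrt{n/|J|}.
\end{equation}

For one imputation put $A^{c,r}=\sum_{i\in I}\{S(c,\wt X_i;b)-\bar S_c(b)\}$. Then
\[
\frac1n\sum_{i=1}^nS(C_i,\wt X_i;b)-U_W(b)=\frac1n\sum_{c,r}A^{c,r}.
\]
It suffices to prove that
\begin{equation}\label{goal}
\E\big[|A^{c,r}|\,1\{|b|\le K+1\}\big]\lesssim n\rho_n,
\end{equation}
because this bound survives averaging over any number of imputations. Below, $\E_*$ is
expectation over the imputation, given $b$ and all $X_i$, and we assume $|b|\le K+1$.

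\medskip\noindent\textit{The MI3 method.}
Let $\xi_t=A_t-A_{t-1}$. By the triangle inequality for $\mW$, the optimal cost at step $t$
is at most $(K+2)\{\omega(I_t)+\omega(D)\}$. So \eqref{dir} bounds the conditional mean of
$\lambda_t^\tT\xi_t$, given the earlier steps, by $e(I_t)$. For $\sigma>0$ put
$\phi_t=(|A_t|^2+\sigma^2)^{1/2}$. Concavity of the square root gives
\[
\phi_t\le\phi_{t-1}+\frac{|A_{t-1}|}{\phi_{t-1}}\lambda_t^\tT\xi_t+\frac{|\xi_t|^2}{2\sigma}.
\]
Take expectations, sum over $t$, and minimize over $\sigma$. This yields
\[
\E_*|A^{c,r}|\le\sum_t\E_*e(I_t)+\Big(2\sum_t\E_*|\xi_t|^2\Big)^{1/2}.
\]

At each step, given the past, the recipient $i$ is uniform on $I_t$ and the donor $j$ is
uniform on $D$. Hence $I_t$ is a uniformly random subset of $I$ of size $|I|-t+1$, whatever
the data and $b$ are. Moreover
$|\xi_t|\le|\mX_i|+|\mX_j|+|D|^{-1}\sum_{j'\in D}|\mX_{j'}|$. Averaging over the data and
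using \eqref{eJ}, we bound the left side of \eqref{goal} by a constant multiple of
\[
\rho_n\sqrt n\sum_{l=1}^nl^{-1/2}+\sqrt{np}\lesssim n\rho_n .
\]

\medskip\noindent\textit{The MI4 method.}
The coupling $\Gamma^\Pi$ is the unique minimizer of a jointly continuous objective over a
fixed compact set. It is therefore continuous in $\Pi$, and so is $\wh v$. If $\Pi$ has
rank at most two, the transport cost of $\Gamma^\Pi$ is at most
$\omega(I)+\omega(D)+n^{-1}$. If, in addition, the range of $\Pi$ contains $b_{[r]}$ and
$\lambda_{[r]}$, then \eqref{dir} gives $|\lambda^\tT\wh v(\Pi)|\le e(I)|\lambda|$.

When $|r|\le2$, this holds for all $\lambda$ with $\Pi$ the identity. When $|r|>2$, apply
Lemma~\ref{l1} with the rows $b_{[r]}^\tT$ and $\lambda_{[r]}^\tT$, replacing the first by
any nonzero constant row if it vanishes. In both cases the selected projection satisfies
$|\wh v(\Pi)|\le e(I)$.

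Now $\E_*A^{c,r}=|I|\,\wh v(\Pi)$. The draws are independent, so the trace of the
conditional variance of $A^{c,r}$ is at most
$2\sum_{i\in I}|\mX_i|^2+2|I||D|^{-1}\sum_{j\in D}|\mX_j|^2$. This has mean $\lesssim np$.
With \eqref{eJ} we obtain \eqref{goal}, which proves Lemma~\ref{l3}.

\subsection*{Proof of Theorem~\ref{t3}}
We first show that, for some $c_0>0$ depending only on $K$, with probability tending to one,
\begin{equation}\label{curv}
\frac1n\sum_{i\ \mathrm{complete}}(a^\tT\mX_i)^2H'(b^\tT\mX_i)\ge c_0
\quad\text{for all }|a|=1,\ |b|\le K+2 .
\end{equation}
By (C3), $\pi_*\ge1/K$. The Paley--Zygmund and Markov inequalities then give constants
$t_0,t_1,c_1>0$ such that
\[
P(\text{complete case},\ |a^\tT\mX|\ge t_0,\ |b^\tT\mX|\le t_1)\ge c_1
\]
for all such $a,b$. These events form a class of VC dimension $O(p)$, and $p/n\to0$. So,
with probability tending to one, all their empirical frequencies exceed $c_1/2$. This gives
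\eqref{curv} with $c_0=t_0^2H'(t_1)c_1/2$.

Let $U$ be $U_W$ or $U_{Mk}$, with the imputed values held fixed. It is the gradient of the
sum of $n^{-1}$ times the complete-case log-likelihood and another concave function. Let
$|b_0|\le K+1$ and $|b'-b_0|=t\le1$. Under \eqref{curv},
$(b'-b_0)^\tT U(b')\le t|U(b_0)|-c_0t^2$. By concavity it follows that
\begin{equation}\label{root}
\text{if }|U(b_0)|<c_0,\text{ then $U$ has a unique root, within }|U(b_0)|/c_0\text{ of }b_0 .
\end{equation}

Put $\mu_c=\E\{S(C,X;\beta)\mid C=c\}$, so that $\E\mu_C=0$. Then
\[
U_W(\beta)=\sum_c\frac{n_c}n\{\bar S_c(\beta)-\mu_c\}+\frac1n\sum_{i=1}^n\mu_{C_i}.
\]
Second moments show that both terms have norm $O_p(\sqrt{p/n})$. By \eqref{root} with
$b_0=\beta$, we get $|\wh\beta_W-\beta|=O_p(\sqrt{p/n})$. Since $U_W(\wh\beta_W)=0$,
Lemma~\ref{l3} gives $|U_{Mk}(\wh\beta_W)|=O_p(\rho_n)$. Applying \eqref{root} with
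$b_0=\wh\beta_W$ proves Theorem~\ref{t3}.

\subsection*{Proof of Theorem~\ref{t4}}
Consider one imputation, and let $A=\sum_{i\le n-m}S(C_i,\wt X_i;\check\beta)$. The function
$U_W$ formed from the first $n-m$ records is $O_p(n^{-1/2})$ at $\beta$ and has Lipschitz
constant $O_p(1)$. It is therefore $O_p(n^{-1/2})$ at $\check\beta$. By Lemma~\ref{l3},
\[
|A|=O_p(\sqrt n\log^{3/2}n)=o_p(m).
\]
For a reserved record $i$, let $\mathcal K_i$ be the convex hull of the vectors
$S(C_i,X^{ij};\check\beta)$ over its possible donors $j$. For a complete record this is the
single point $S(C_i,X_i;\check\beta)$. The linear system of MI3a is feasible if and only if
$-A\in\sum_i\mathcal K_i$.

Let $x^{c,1},x^{c,2},\dots$ be a dense sequence in the support of $P_c$. For a unit vector
$\lambda$ put
\[
h_N(\lambda)=\max_{l\le N}\lambda^\tT S\big(C,(X_R,x^{C,l}_{-R});\beta\big).
\]
As $N\to\infty$, $h_N(\lambda)$ increases to a function of $(C,R,X_R)$ that is almost surely
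at least $\lambda^\tT S(C,X;\beta)$. By (C4), the inequality is strict with positive
probability. Monotone convergence gives
$\lim_N\E h_N(\lambda)>\lambda^\tT\E S(C,X;\beta)=0$. Each $\E h_N$ is continuous in
$\lambda$. By compactness of the sphere, there are $N$ and $\eta>0$ with
$\E h_N(\lambda)\ge3\eta$ for all unit $\lambda$.

The function $h_N$ is Lipschitz in $\lambda$ with an integrable constant. So, with
probability tending to one, its average over the reserved records exceeds $2\eta$ for all
unit $\lambda$. Each of the finitely many points $x^{c,l}$, $l\le N$, is within $o_p(1)$ of
a donor in its class. Replacing these points by such donors, and $\beta$ by $\check\beta$,
changes the $i$th term by at most $o_p(1)(1+|\mX_i|^2)$, uniformly in $i$ and $\lambda$.
Hence, with probability tending to one, the support function of $\sum_i\mathcal K_i$ is at
least $\eta m$ on the unit sphere. That convex set then contains the ball of radius $\eta m$
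about the origin, and so it contains $-A$.

A basic feasible solution has at most $p$ more positive weights than there are reserved
incomplete records. Thus at most $p$ records have more than one donor. Selecting a single
donor for each of them changes the total by at most $4p\max_i|\mX_i|=O_p(\sqrt{\log n})$.
As $M$ is fixed, the averaged estimating function of MI3a is $O_p(n^{-1}\sqrt{\log n})$ at
$\check\beta$. Statement \eqref{root} holds for this function too, and taking
$b_0=\check\beta$ proves Theorem~\ref{t4}.

\end{document}
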